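# PONTRYAGIN'S PRINCIPLE WITHOUT GREEN'S FORMULA: PARABOLIC OPERATORS WHOSE WEAK ADJOINT STATES HAVE ARBITRARY BOUNDARY VALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pontryagin's principle for state-constrained parabolic boundary control involves the trace of a weak solution of an adjoint equation with measure data. We ask how much of this trace the equation determines when the leading coefficients are only bounded and measurable. In every bounded Lipschitz domain of $\mathbb R^N$, $N\ge2$, we construct one uniformly parabolic operator, equal to the heat operator outside an arbitrarily thin boundary layer, whose adjoint equation has, for every measure datum, a weak solution with the usual Sobolev regularity and any prescribed Lipschitz trace. For this operator, if the adjoint state is not required to satisfy Green's formula and the cost does not depend explicitly on the control, then every feasible control satisfies the principle in qualified form. Such an operator can be chosen independent of time if and only if $N\ge3$.

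**Key words.** Boundary control, Pontryagin's principle, adjoint equation, measure data, measurable coefficients, homogenization.

**AMS subject classifications.** 49K20, 35K20, 35R05, 35B27

## 1. Introduction

Throughout, $\Omega\subset\mathbb R^N$, $N\ge2$, is a bounded domain with Lipschitz boundary $\Gamma$, $Q=\Omega\times]0,T[$, $\Sigma=\Gamma\times]0,T[$, $q>N/2+1$ and $\sigma>\bar\sigma>N+1$. For an elliptic operator $Ay=-\operatorname{div}(a\nabla y)$ with bounded measurable coefficients, consider the state equation

$$\partial_ty+Ay+f(\cdot,y)=0\ \text{ in }Q,\qquad \frac{\partial y}{\partial n_A}+g(\cdot,y,v)=0\ \text{ on }\Sigma,\qquad y(0)=y_0.\tag{1.1}$$

Problem $(P)$ is to minimize

$$J(y,v)=\int_QF(\cdot,y)+\int_\Sigma G(\cdot,y,v)+\int_\Omega L(\cdot,y(T))$$

subject to (1.1), to $v\in V_{ad}\subset L^\sigma(\Sigma)$, to a state constraint $\Phi(y)\in\mathcal C$, and to finitely many constraints $\int_\Sigma\Psi_i(\cdot,y,v)=0$ for $i\le m_0$, $\int_\Sigma\Psi_i(\cdot,y,v)\le0$ for $i>m_0$.

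Casas, Raymond and Zidani [5, Theorem 2.1] associate with a solution $(\bar y,\bar v)$ of $(P)$ multipliers such that

$$\begin{gathered}(\bar\nu,\bar\lambda,\bar\mu)\ne0,\qquad\bar\nu\ge0,\qquad\langle\bar\mu,z-\Phi(\bar y)\rangle\le0\quad(z\in\mathcal C),\\ \bar\lambda_i\ge0,\qquad\bar\lambda_i\int_\Sigma\Psi_i(\cdot,\bar y,\bar v)=0\quad(i>m_0),\end{gathered}\tag{1.2}$$

and a weak solution $p$ of

$$-\partial_tp+A^*p+cp=\mu|_Q,\qquad\frac{\partial p}{\partial n_{A^*}}+bp=\mu|_\Sigma,\qquad p(T)=\mu|_{\overline\Omega\times\{T\}}.\tag{1.3}$$

Here $c=f'_y(\cdot,\bar y)$, $b=g'_y(\cdot,\bar y,\bar v)$, and the measure $\mu$ is the derivative with respect to $y$ of $\bar\nu J+\bar\lambda\cdot\int_\Sigma\Psi+\langle\bar\mu,\Phi\rangle$. The function $p$ satisfies

$$p\in L^{\delta'}(0,T;W^{1,d'}(\Omega))\quad\text{whenever }\ \frac N{2d}+\frac1\delta<\frac12,\tag{1.4}$$

$$\bar v\ \text{ minimizes }\ v\mapsto\int_\Sigma\big[\bar\nu G(\cdot,\bar y,v)-p\,g(\cdot,\bar y,v)+\bar\lambda\cdot\Psi(\cdot,\bar y,v)\big]\ \text{ on }V_{ad}.\tag{1.5}$$

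We call a feasible pair satisfying (1.2)–(1.5) a *weak extremal*.

As recalled in [5], equation (1.3) may have several weak solutions, exactly one of which obeys Green's formula. The proof in [5] works with that solution, while the conditions (1.3)–(1.4) allow the others. Since (1.5) sees $p$ only through its trace, we ask: *which functions on $\Sigma$ are traces of solutions of (1.3)–(1.4), and which controls are therefore weak extremals?*

We show that, for a suitable operator $A$, every function that is not excluded by its regularity is such a trace. The operator is chosen once, and the conclusion holds for all $c$, $b$ and $\mu$. Thus Dirichlet and Robin data can be imposed together on the whole of $\Sigma$. For a large class of problems governed by this operator, every feasible pair is a weak extremal. This does not contradict [5]. It shows that the whole content of the principle may lie in Green's formula.

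Nonuniqueness below the energy class goes back to Serrin [15], and Prignet [14] adapted his example to elliptic problems with measure data. Criteria that select the right adjoint state are given in [1, 12] for elliptic equations and in [4, 5] for parabolic ones. For time-dependent coefficients in one space variable, Krylov [11] obtained nonuniqueness in Sobolev classes with exponent below $3/2$. Dong and Li [8] recently showed that the a priori estimates can fail for any exponent other than $2$; see also [3]. These counterexamples give nonzero solutions of a homogeneous problem, or the failure of an estimate. I know of no earlier operator for which the boundary values of the solutions can be prescribed freely.

Our construction rests on periodic media in which the mean gradient and the mean flux of a weak solution are independent of each other. Such a medium can imitate any conservation law. We place it along $\Gamma$ in layers with rapidly decreasing periods, use the two-scale expansion of homogenization theory (see, e.g., [9]), and remove the remaining error by a contraction argument.

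Section 2 contains the statements. Section 3 deals with equations with measure data, Section 4 provides a regularization operator and the periodic media, and Section 5 completes the proof.

## 2. Main results

We write $\|\cdot\|_{r,s}$ for the norm of $L^r(0,T;L^s(\Omega))$ and $\|\cdot\|_r$ for that of $L^r(Q)$. Set

$$\mathcal E=\Big\{(r,s)\in[1,\infty[^2\ \Big|\ \frac1r+\frac N{2s}>\frac{N+1}2\Big\},$$

$$\mathcal X=\bigcap_{(r,s)\in\mathcal E}L^r(0,T;L^s(\Omega)),\qquad\mathcal Y=\bigcap_{(r,s)\in\mathcal E}L^r(0,T;W^{1,s}(\Omega)).$$

These are Fréchet spaces, and (1.4) says that $p\in\mathcal Y$. The closed subspace of $\mathcal Y$ formed by the functions with zero trace on $\Sigma$ is denoted by $\mathcal Y_0$.

### 2.1. Assumptions

**(A1)** The matrix $a$ is real, bounded and measurable, and $a\xi\cdot\xi\ge\Lambda|\xi|^2$ for some $\Lambda>0$.

**(A2)** We have $c\in L^q(Q)$, $b\in L^{\bar\sigma}(\Sigma)$, and $\mu$ is a bounded Radon measure on $\overline\Omega\times]0,T]$.

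**(A3)** The data of $(P)$ satisfy assumptions (A2)–(A8) of [5]. We use this only to know that $(P)$ and (1.5) are well defined, that $\mathcal C$ is closed and convex, and that the data of (1.3) satisfy (A2) at every feasible pair.

Following [5, Definition 3.5], $p\in L^1(0,T;W^{1,1}(\Omega))$ is a *weak solution* of (1.3) if $cp\in L^1(Q)$, $bp\in L^1(\Sigma)$, and

$$\int_Q(p\,\partial_ty+a\nabla y\cdot\nabla p+cpy)+\int_\Sigma bpy=\int y\,d\mu\tag{2.1}$$

for all $y\in C^1(\overline Q)$ with $y(0)=0$.

We shall use the following result [5, Theorem 3.6]. Under (A1)–(A2), if $c$ and $b$ are bounded below, exactly one weak solution satisfies Green's formula

$$\int_Qp\,(\partial_ty+Ay+cy)+\int_\Sigma p\Big(\frac{\partial y}{\partial n_A}+by\Big)=\int y\,d\mu\tag{2.2}$$

for all $y\in C(\overline Q)$ in the energy space $W(0,T)$ with $y(0)=0$, $\partial_ty+Ay\in L^q(Q)$ and $\partial y/\partial n_A\in L^{\bar\sigma}(\Sigma)$. This solution belongs to $\mathcal Y$ and depends linearly and continuously on $\mu$.

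### 2.2. Statement of the main result

Let $\mathcal T$ be the space of traces on $\Sigma$ of those $w\in\mathcal Y$ for which there exist $\mathbf H\in\mathcal X^N$ and a bounded measure $\mu'$ on $\overline\Omega\times]0,T]$ with

$$\int_Q(w\,\partial_ty+\mathbf H\cdot\nabla y)=\int y\,d\mu'\qquad\text{for all }y\in C^1(\overline Q),\ y(0)=0.$$

The space $\mathcal T$ depends only on $\Omega$ and $T$. It contains every Lipschitz function on $\Sigma$: take a Lipschitz extension and $\mathbf H=0$. By (2.1), it also contains the trace of every weak solution in $\mathcal Y$ of every equation (1.3). Hence it cannot be enlarged in the following theorem.

**THEOREM 2.1.** *Let $a^0$ satisfy (A1), let $d_0>0$, and set $\omega=\{x\in\Omega\mid\operatorname{dist}(x,\Gamma)<d_0\}$. There is a matrix $a$ satisfying (A1), equal to $a^0$ for $x\notin\omega$, with the following property. For all $c,b,\mu$ satisfying (A2) and every $\varphi\in\mathcal T$, equation (1.3) has a weak solution*

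$$p\in\mathcal Y\qquad\text{with}\qquad p|_\Sigma=\varphi .$$

*In $\omega\times]0,T[$, the matrix $a$ can be chosen in either of two ways:*

*(i) scalar, with values in $[1/5,300]$;*

*(ii) if $N\ge3$, symmetric and independent of $t$, with eigenvalues in $\big[\frac{N-2}N,\frac N{N-2}\big]$.*

In the plane, the dependence on time cannot be avoided. This follows from the parabolic counterpart of a known elliptic uniqueness property; see [12].

**THEOREM 2.2.** *Assume (A1)–(A2), with $c$ and $b$ bounded below. If $N=2$ and $a$ is independent of $t$, then (1.3) has only one weak solution in $\mathcal Y$.*

### 2.3. Consequences for Pontryagin's principle

**COROLLARY 2.3.** *Let $a$ be given by Theorem 2.1, and assume (A3). A feasible pair $(\bar y,\bar v)$ is a weak extremal if and only if there are multipliers satisfying (1.2) and a function $\varphi\in\mathcal T$ such that (1.5) holds with $\varphi$ in place of $p$. In particular:*

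*(a) If $G$ does not depend on $v$, every feasible pair is a weak extremal with $\bar\nu=1$.*

*(b) If $G=G_0(\cdot,y)+\frac\kappa2v^2$ with $\kappa>0$, and $g=g_0(\cdot,y)-v$, every feasible pair with a Lipschitz control is a weak extremal with $\bar\nu=1$.*

*(c) If $\mathcal C$ has nonempty interior, every feasible pair with $\Phi(\bar y)\in\partial\mathcal C$ is a weak extremal with $\bar\nu=0$.*

*Proof.* By Theorem 2.1, the traces of the solutions of (1.3)–(1.4) form exactly the space $\mathcal T$, whatever the multipliers. This gives the equivalence.

For (a), take the multipliers $(1,0,0)$ and $\varphi=0$. The functional in (1.5) is then constant. For (b), take $(1,0,0)$ and $\varphi=-\kappa\bar v$. The functional is then $\frac\kappa2\int_\Sigma(v-\bar v)^2$ up to a constant. For (c), take $(0,0,\bar\mu)$, where $\bar\mu\ne0$ supports $\mathcal C$ at $\Phi(\bar y)$, and $\varphi=0$. □

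For example, let $f=0$, $g=-v$, $0\le v\le1$ and $J=\int_\Omega y(T)$, with no other constraint. Then $J=\int_\Omega y_0+\int_\Sigma v$. For $\bar\nu=1$, Green's formula gives $p\equiv1$, and (1.5) singles out the optimal control $v=0$. For the operator of Theorem 2.1, the same adjoint equation also has a solution in $\mathcal Y$ with trace $-1$. With that solution, (1.5) singles out the worst control $v=1$.

## 3. The adjoint equation

From now on we replace $t$ by $T-t$ and $a$ by its transpose. Let $\mathcal M$ be the space of bounded Radon measures on $\overline\Omega\times[0,T[$. Integrable functions on $Q$ or on $\Sigma$ are regarded as elements of $\mathcal M$. For integrable $w$ and $\mathbf H$, we write $\mathcal B(w,\mathbf H)=\mu$ if

$$\int_Q(-w\,\partial_ty+\mathbf H\cdot\nabla y)=\int y\,d\mu\qquad\text{for all }y\in C^1(\overline Q),\ y(T)=0.\tag{3.1}$$

By approximation, Lipschitz test functions vanishing at $T$ are then allowed. Equation (1.3) becomes

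$$\mathcal B(p,a\nabla p)=\mu-cp-b\,p|_\Sigma .$$

A *causal operator* is a continuous linear map whose value vanishes for $t<\tau$ whenever its argument does, for every $\tau$.

### 3.1. Preliminaries

Every $(r,s)\in\mathcal E$ satisfies

$$r<2,\qquad s<\frac N{N-1}\le2,\qquad\frac1r+\frac1s>\frac32.\tag{3.2}$$

In particular, $L^2(0,T;H^1(\Omega))$ embeds in $\mathcal Y$. By the Sobolev and trace theorems, $\mathcal Y$ embeds in $L^{q'}(Q)$, and its traces belong to $L^{\bar\sigma'}(\Sigma)$; see the proof of [5, Theorem 3.6].

Given $(r,s)\in\mathcal E$, there is $s_1>s$ with $(r,s_1)\in\mathcal E$. If $O_j\subset\Omega$ and $|O_j|\le C2^{-j}$, Hölder's inequality therefore gives

$$\sum_j\|\chi_{O_j}w\|_{r,s}\le C'\|w\|_{r,s_1}.\tag{3.3}$$

We shall apply this to boundary layers, using $|\{x\in\Omega\mid\operatorname{dist}(x,\Gamma)<\tau\}|\le C\tau$.

For a skew-symmetric matrix field $\mathbf S$, put $(\operatorname{Div}\mathbf S)_i=\sum_k\partial_kS_{ik}$. Suppose that $\boldsymbol\psi$, $\partial_t\boldsymbol\psi$, $\operatorname{div}\boldsymbol\psi$, $\mathbf S$, $\operatorname{Div}\mathbf S$ are integrable and vanish for $x$ outside a compact subset of $\Omega$, and that $\boldsymbol\psi(0)=0$. Integration by parts shows that

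$$\mathcal B(\operatorname{div}\boldsymbol\psi,\ \partial_t\boldsymbol\psi+\operatorname{Div}\mathbf S)=0.\tag{3.4}$$

Let $\mathcal S\mu$ be the solution of $\mathcal B(p,a\nabla p)=\mu$ selected by Green's formula. The operator $\mathcal S:\mathcal M\to\mathcal Y$ is causal. Indeed, the solution $y$ of the dual problem with zero conormal derivative and a bounded source supported in $\{t<\tau\}$ is continuous [5, Theorem 3.2] and vanishes for $t\ge\tau$. Inserting these functions in Green's formula gives the claim.

The next lemma solves the conservation law with zero trace, without any relation between flux and gradient. It is a parabolic analogue of Bogovskiĭ's formula.

**LEMMA 3.1.** *There is a causal operator $(\mathcal K,\mathbf K):\mathcal M\to\mathcal Y_0\times\mathcal X^N$ such that $\mathcal B(\mathcal K\mu,\mathbf K\mu)=\mu$.*

*Proof.* By the uniform cone property, there are $\ell_0,r_0>0$ and a Borel field $e$ of unit vectors on $\overline\Omega$ such that $B(x_0+\ell e(x_0),r_0\ell)\subset\Omega$ for $x_0\in\overline\Omega$ and $0<\ell\le\ell_0$. Fix $\beta\in C_c^\infty(B(0,r_0))$ with integral $1$. For $t>t_0$, put $\ell=\ell_0\sqrt{(t-t_0)/T}$ and

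$$k(x,t)=\ell^{-N}\beta\Big(\frac{x-x_0}\ell-e(x_0)\Big),\qquad\mathbf k(x,t)=-\frac{x-x_0}{2(t-t_0)}\,k(x,t).$$

Put $k=0$ and $\mathbf k=0$ for $t\le t_0$.

For $t>t_0$ we have $k(t)\in C_c^\infty(\Omega)$ and $\partial_tk=\operatorname{div}\mathbf k$. Moreover, $k(t)\rightharpoonup\delta_{x_0}$ as $t\downarrow t_0$. Hence $\mathcal B(k,\mathbf k)=\delta_{(x_0,t_0)}$. By scaling,

$$\|k(t)\|_{W^{1,s}}+\|\mathbf k(t)\|_{L^s}\le C(t-t_0)^{\frac N{2s}-\frac{N+1}2},$$

with $C$ independent of $(x_0,t_0)$. The right side is in $L^r(t_0,T)$ when $(r,s)\in\mathcal E$. Define $(\mathcal K\mu,\mathbf K\mu)$ by integrating $(k,\mathbf k)$ against $d\mu(x_0,t_0)$. Minkowski's inequality and Fubini's theorem give all the assertions. □

### 3.2. Proof of Theorem 2.2

Let $p\in\mathcal Y$ be a weak solution, and set $w=p-\mathcal S(\mu-cp-b\,p|_\Sigma)$. Then $\mathcal B(w,a\nabla w)=0$. Since $N=2$, we have $w\in L^1(0,T;W^{1,s}(\Omega))$ for all $s<2$.

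By Gröger's theorem [10] and duality, there is $s<2$ such that the form $\int_\Omega(a\nabla z\cdot\nabla y+zy)$ defines an isomorphism from $W^{1,s}(\Omega)$ onto $(W^{1,s'}(\Omega))'$.

Extend $w$ by zero for $t<0$, and let $w_\tau$ be its convolution in time with a mollifier supported in $]0,\tau[$. Then $w_\tau\in C^1([0,T];W^{1,s}(\Omega))$ and $w_\tau(0)=0$. Since $a$ is independent of $t$,

$$\int_\Omega\big(\partial_tw_\tau(t)\,y+a\nabla w_\tau(t)\cdot\nabla y\big)=0\qquad\text{for all }y\in W^{1,s'}(\Omega).$$

In the plane, $W^{1,s}(\Omega)\subset L^2(\Omega)$. By injectivity, $w_\tau(t)$ therefore equals the Lax–Milgram solution with right side $w_\tau(t)-\partial_tw_\tau(t)$, and so lies in $H^1(\Omega)$. Testing with $w_\tau(t)$ gives $\frac d{dt}\int_\Omega w_\tau^2\le0$. Hence $w_\tau=0$ for all $\tau$, and $w=0$.

Green's formula for $p=\mathcal S(\mu-cp-b\,p|_\Sigma)$ is exactly (2.2), and only one weak solution satisfies it. □

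## 4. Technical results

### 4.1. Regularization of conservation laws

Let

$$\mathcal Z=\{(w,\mathbf H)\in\mathcal Y\times\mathcal X^N\mid\mathcal B(w,\mathbf H)=0\}.$$

We need to smooth the elements of $\mathcal Z$ without changing their traces. The first step below is de Rham's regularization with a variable radius; compare [7].

**LEMMA 4.1.** *There is a causal operator $(w,\mathbf H)\mapsto(u,\mathbf G)$ from $\mathcal Z$ into itself such that $u-w\in\mathcal Y_0$. Extended by zero for $t<0$, the functions $u$ and $\mathbf G$ are smooth in $\Omega\times]-\infty,T]$, and they vanish for $x\notin\omega$. For every compact $K\subset\Omega$,*

$$\|(\nabla u,\mathbf G)\|_{C^2(K\times[0,T])}\le C_K\|\mathbf H\|_1.\tag{4.1}$$

*Proof.* **Step 1.** A small multiple $\rho$ of the regularized distance [16, Chapter VI] is smooth in $\Omega$ and satisfies

$$0<\rho\le\tfrac12\operatorname{dist}(\cdot,\Gamma),\qquad|\nabla\rho|\le\tfrac12,\qquad\rho|\nabla^2\rho|\le C.$$

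Extend $\rho$ by zero. For $|\zeta|\le1$, the maps $\Xi_\zeta(x)=x+\rho(x)\zeta$ are uniformly bi-Lipschitz bijections of $\mathbb R^N$. They fix the complement of $\Omega$, and so map $\Omega$ onto itself. Their Jacobian is $1+\zeta\cdot\nabla\rho$.

With an even mollifier $\beta$ supported in the unit ball, define at each time

$$u^0=\int\beta(\zeta)(1+\zeta\cdot\nabla\rho)\,w\circ\Xi_\zeta\,d\zeta,\qquad\mathbf G^0=\int\beta(\zeta)\operatorname{adj}(D\Xi_\zeta)\,\mathbf H\circ\Xi_\zeta\,d\zeta.$$

Both operations are bounded on $L^s(\Omega)$. Testing (3.1) with $y\circ\Xi_\zeta^{-1}$ and changing variables gives $\mathcal B(u^0,\mathbf G^0)=0$.

Since $\int\beta(\zeta)\zeta\,d\zeta=0$, we have

$$\nabla u^0=\int\beta(\zeta)\Big[(1+\zeta\cdot\nabla\rho)\nabla(w\circ\Xi_\zeta)+(w\circ\Xi_\zeta-w)\,\nabla^2\rho\,\zeta\Big]d\zeta.$$

Together with $|w\circ\Xi_\zeta-w|\le\rho\int_0^1|\nabla w|\circ\Xi_{\theta\zeta}\,d\theta$, this shows that $w\mapsto u^0$ is bounded on $W^{1,s}(\Omega)$. For $w\in C^1(\overline\Omega)$ we have $|u^0-w|\le C\rho$. By density, the map preserves traces.

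Finally, the substitution $\zeta=(x'-x)/\rho(x)$ expresses $\mathbf G^0$ through a kernel that is smooth in $x\in\Omega$. Thus

$$\|\mathbf G^0\|_{L^1(0,T;C^k(K))}\le C_{K,k}\|\mathbf H\|_1.\tag{4.2}$$

**Step 2.** Choose a locally finite partition of unity $(\phi_j)_{j\ge0}\subset C_c^\infty(\Omega)$ with $|\operatorname{supp}\phi_j|\le C2^{-j}$, and with $\operatorname{supp}\phi_j\subset\omega$ for $j\ge1$. Put $\beta_0=0$. For $j\ge1$, let $\beta_j$ be a nonnegative mollifier in time supported in $]0,\tau_j[$. Extend $\mathbf G^0$ by zero for $t<0$, and set

$$\boldsymbol\Theta_j=\phi_j\int_0^t(\beta_j*\mathbf G^0-\mathbf G^0)\,dt'.$$

For $j\ge1$, the integral is the convolution of $\mathbf G^0$ with a function bounded by $1$ and supported in $[0,\tau_j]$. By (4.2) and Young's inequality,

$$\|\operatorname{div}\boldsymbol\Theta_j\|_{L^2(0,T;H^1)}\le C_j\tau_j^{1/2}\|\mathbf H\|_1.$$

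The same bound holds for $j=0$ with $\tau_0=T$. For $j\ge1$, choose $\tau_j$ so that $C_j\tau_j^{1/2}\le2^{-j}$. Define

$$u=u^0+\sum_{j\ge0}\operatorname{div}\boldsymbol\Theta_j,\qquad\mathbf G=\mathbf G^0+\sum_{j\ge0}\partial_t\boldsymbol\Theta_j=\sum_{j\ge1}\phi_j\,\beta_j*\mathbf G^0.$$

The series defining $u$ converges in $L^2(0,T;H_0^1(\Omega))$. The series defining $\mathbf G$ converge in $\mathcal X^N$ by (3.3), since $\|\partial_t\boldsymbol\Theta_j\|_{r,s}\le2\|\phi_j\mathbf G^0\|_{r,s}$. These bounds also give continuity, and all the operations are causal.

By (3.4), $\mathcal B(u,\mathbf G)=0$. In particular, $u=\int_0^t\operatorname{div}\mathbf G\,dt'$ in $Q$. The smoothness, the support property and (4.1) now follow from (4.2) and the last formula for $\mathbf G$. □

### 4.2. Existence of flexible media

In this subsection, "periodic" means $1$-periodic in each of $x_1,\dots,x_N,t$. Norms of periodic functions are taken on the unit cell.

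**DEFINITION 4.2.** *Let $a_*$ be a periodic matrix satisfying (A1). A pair $(\xi,\eta)\in\mathbb R^N\times\mathbb R^N$ is* attainable *if there are a periodic vector field $\boldsymbol\psi$ and a periodic skew-symmetric field $\mathbf S$ such that*

$$\boldsymbol\psi,\ \nabla\boldsymbol\psi,\ \mathbf S\in L^2,\qquad\partial_t\boldsymbol\psi,\ \operatorname{Div}\mathbf S\in L^1,\qquad\|\nabla\operatorname{div}\boldsymbol\psi\|_{r,s}<\infty\ \text{ for all }(r,s)\in\mathcal E,$$

$$a_*(\xi+\nabla\operatorname{div}\boldsymbol\psi)=\eta+\partial_t\boldsymbol\psi+\operatorname{Div}\mathbf S.\tag{4.3}$$

*The matrix $a_*$ is* flexible *if every pair is attainable.*

Thus $\xi\cdot x+\operatorname{div}\boldsymbol\psi$ solves the parabolic equation with mean gradient $\xi$ and mean flux $\eta$. In the energy class, $\eta$ would be determined by $\xi$ through the homogenized matrix.

**LEMMA 4.3.** *If $(0,e_1),\dots,(0,e_N)$ are attainable, then $a_*$ is flexible.*

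*Proof.* The attainable pairs form a vector space, so it suffices to find one attainable pair $(\xi,\eta)$ for each $\xi$.

Let $z$ be the periodic energy solution, with zero spatial mean, of $\partial_tz=\operatorname{div}\mathbf F$, where $\mathbf F=a_*(\xi+\nabla z)$. It exists because the period map is a contraction on mean-zero $L^2$ functions. Let $\overline{\mathbf F}(t)$ be the spatial mean of $\mathbf F$, and let $\eta$ be the mean of $\overline{\mathbf F}$. Set

$$\boldsymbol\psi=\nabla\Delta^{-1}z+\int_0^t(\overline{\mathbf F}-\eta)\,dt',\qquad S_{ik}=\Delta^{-1}(\partial_kF_i-\partial_iF_k).$$

Then $\operatorname{div}\boldsymbol\psi=z$, and (4.3) is the Helmholtz decomposition of $\mathbf F$. All the functions listed in Definition 4.2 belong to $L^2$. □

The first medium is an assemblage, in the sense of the theory of composites [13, Chapter 7], of disks carrying Serrin's matrix [15].

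**PROPOSITION 4.4.** *Let $N\ge3$ and $\gamma=(N-2)/N$. There is a flexible symmetric matrix $a_*$, independent of $t$, with eigenvalues in $\{\gamma,1,\gamma^{-1}\}$.*

*Proof.* In the unit disk of the plane, with polar coordinates $(\varrho,\vartheta)$, put

$$a_D=\gamma^{-1}e_\varrho\otimes e_\varrho+\gamma\,e_\vartheta\otimes e_\vartheta,$$

$$z=\tfrac12(\varrho^\gamma-\varrho^{-\gamma})\cos\vartheta,\qquad\beta=\tfrac12(\varrho^\gamma+\varrho^{-\gamma}-2\varrho)\sin\vartheta.$$

Both $z$ and $\beta$ belong to $W_0^{1,s}$ for $s<2/(1+\gamma)=N/(N-1)$. The field $\operatorname{curl}\beta=(\partial_2\beta,-\partial_1\beta)$ has polar components $(\varrho^{-1}\beta_\vartheta,-\beta_\varrho)$. Comparing components gives

$$a_D\nabla z=e_1+\operatorname{curl}\beta.$$

By rotation, $e_1$ may be replaced by any unit vector of the plane.

Divide $]0,1[$ into intervals $I_2,\dots,I_N$. Fill the rectangle $I_j\times]0,1[$ of the $(x_1,x_j)$-plane, up to a null set, with disjoint open disks. For $x_1\in I_j$, let $a_*$ act on $\operatorname{span}(e_1,e_j)$ as the copy of $a_D$ in the disk containing $(x_1,x_j)$, and as the identity on the orthogonal complement. Extend $a_*$ periodically.

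Let $e\in\{e_1,e_j\}$. Transport the corresponding $z$ and $\beta$ to each disk, multiply them by its radius, and add. We obtain functions $z_{j,e}$, $\beta_{j,e}$ of $(x_1,x_j)$ which belong to $W_0^{1,s}(I_j\times]0,1[)$ for all $s<N/(N-1)$, and hence to $L^2$. After extension by zero and by periodicity,

$$a_*\nabla z_{j,e}=\chi_{I_j}(x_1)\,e+\operatorname{Div}(\beta_{j,e}\mathbf J_j),\qquad\mathbf J_j=e_1\otimes e_j-e_j\otimes e_1.$$

Let $\boldsymbol\psi_{j,e}=\nabla\Delta^{-1}(z_{j,e}-\int z_{j,e})\in H^1$, so that $\nabla\operatorname{div}\boldsymbol\psi_{j,e}=\nabla z_{j,e}$.

Taking $e=e_1$ and summing over $j$ shows that $(0,e_1)$ is attainable. Next, if $k_j$ is a periodic primitive of $\chi_{I_j}-|I_j|$, then

$$(\chi_{I_j}(x_1)-|I_j|)\,e_j=-\operatorname{Div}(k_j(x_1)\mathbf J_j).$$

Taking $e=e_j$ therefore shows that $(0,|I_j|e_j)$ is attainable. Lemma 4.3 concludes the proof. □

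In the plane, the class $\mathcal Y$ requires every spatial exponent below $2$, and a stationary singularity is too strong. We use instead an iteration that alternates oscillations in space and in time, in the spirit of [2, 8]. The error is also concentrated in time, an idea familiar from [6], and this gives the mixed norms we need.

**LEMMA 4.5.** *Let $I\subset]0,1[$ be an open interval and $R=]0,1[\times I$. There are a measurable $\alpha:R\to[1/5,300]$ and a function $U(x,t)$ on $\mathbb R^2$, vanishing outside $R$, such that $U$ and $U_x$ are continuous,*

$$U_{xx},\,U_t\in L^2_tL^1_x\cap L^1_tL^2_x,\qquad\alpha U_{xx}=1+U_t\quad\text{a.e. in }R.$$

*Proof.* **Step 1.** Let $B\subset R$ be open and $\delta>0$. Let $\phi\in L^\infty(B)$, and let $k\in L^\infty(\mathbb R)$ be $1$-periodic with zero mean. For every large integer $n$, there is $W\in C_c^\infty(B)$ such that

$$|W|+|W_x|\le\delta,\qquad|W_t|\le\delta,\qquad|W_{xx}|\le\|\phi\|_\infty\|k\|_\infty+\delta,$$

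and $|W_{xx}-\phi\,k(nx)|\le\delta$ on $B$ outside a set of measure at most $\delta$. We abbreviate these properties by $W_{xx}\approx\phi\,k(nx)$. Likewise we can achieve $W_t\approx\phi\,k(nt)$, with the roles of $W_t$ and $W_{xx}$ exchanged.

To see this, approximate $\phi$ in $L^1$ by $\tilde\phi\in C_c^\infty(B)$, and $k$ by a mollification $\tilde k$, without increasing the sup norms. Let $k_1,k_2$ be periodic with $k_1'=k_2''=\tilde k$. Take $W=n^{-2}\tilde\phi\,k_2(nx)$ in the first case and $W=n^{-1}\tilde\phi\,k_1(nt)$ in the second.

**Step 2.** Let $\mathfrak C$ be the closed cone $\{(X,\alpha X)\mid X\in\mathbb R,\ 1/5\le\alpha\le300\}$. Given $U\in C_c^\infty(R)$, put $(X,Y)=(U_{xx},1+U_t)$, and let $B\subset R$ be the open set where $(X,Y)\notin\mathfrak C$. Suppose that $B\ne\emptyset$ and that $|X|,|Y|\le M$ on $B$, with $M\ge1$.

Let $Z=\mathbb Z+]0,\frac1{100}[$ and $k=1-100\chi_Z$. Let $k_0$ be periodic and equal to $1$ and $-1$ on the two halves of a period. With $3\delta\le1$ and $\varsigma=k_0(n_1x)$, choose successively $W^1,W^2,W^3\in C_c^\infty(B)$ such that

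$$W^1_{xx}\approx3M\varsigma,\qquad W^2_t\approx3M\varsigma\,k(n_2t),\qquad W^3_{xx}\approx-6M\varsigma\,\chi_Z(n_2t)\,k(n_3x).$$

Let $X',Y',B'$ correspond to $U'=U+W^1+W^2+W^3$. Then $B'\subset B$. On $B$, the quantities $|X'|$, $|Y'|$, $|X'-X|$, $|Y'-Y|$ are at most $600M$.

On $B$, outside a set of measure at most $3\delta$, each component of $(X',Y')$ is within $2M$ of the corresponding component of

$$M\varsigma\,(3,3)\quad\text{if }n_2t\notin Z,\qquad\qquad-M\varsigma\,(3,297)\quad\text{if }n_2t\in Z,\ n_3x\notin Z.$$

In both cases $(X',Y')\in\mathfrak C$. Hence, for $(r,s)=(2,1)$ and $(r,s)=(1,2)$,

$$\|\chi_{B'}\|_{r,s}\le\|\chi_B\,\chi_Z(n_2t)\,\chi_Z(n_3x)\|_{r,s}+(3\delta)^{1/2}.$$

Let $n_3\to\infty$ and then $n_2\to\infty$. By the weak convergence of rescaled periodic functions and dominated convergence, the first term tends to

$$100^{-1/s-1/r}\|\chi_B\|_{r,s}=10^{-3}\|\chi_B\|_{r,s}.$$

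Choosing $\delta$ small, and then $n_1,n_2,n_3$ large in this order, we obtain $\|\chi_{B'}\|_{r,s}\le\|\chi_B\|_{r,s}/900$ for both pairs.

**Step 3.** Start from $U_0=0$, $B_0=R$, $M=1$. Iterate Step 2, with $3\delta\le2^{-n}$ at stage $n$, and stop if $B_n=\emptyset$. Then $U_n$ and $\partial_xU_n$ converge uniformly. For both pairs $(r,s)$,

$$\|\partial_x^2(U_{n+1}-U_n)\|_{r,s}+\|\partial_t(U_{n+1}-U_n)\|_{r,s}\le2\cdot600^{n+1}\,900^{-n}.$$

The limit $U$ therefore has the stated regularity. Almost everywhere outside $B_n$, its derivatives agree with those of $U_n$, and $|B_n|\to0$. Thus $(U_{xx},1+U_t)\in\mathfrak C$ a.e. in $R$. Set $\alpha=(1+U_t)/U_{xx}$ where $U_{xx}\ne0$, and $\alpha=1$ elsewhere. □

**PROPOSITION 4.6.** *For every $N\ge2$, there is a flexible scalar coefficient $a_*$ with values in $[1/5,300]$.*

*Proof.* Let $\alpha_i,U_i$ be given by Lemma 4.5 for $I_i=]\frac{i-1}N,\frac iN[$. On the unit cell, set $a_*(x,t)=\alpha_i(x_i,t)$ for $t\in I_i$, and

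$$\boldsymbol\psi^i=\Big(U_i(x_i,t)+\int_0^t\big(\chi_{I_i}-\tfrac1N\big)dt'\Big)e_i.$$

Extend these functions periodically. By (3.2) and Hölder's inequality, the two mixed norms of Lemma 4.5 control $\|\cdot\|_{r,s}$ for every $(r,s)\in\mathcal E$. Since $U_i$ vanishes for $t\notin I_i$,

$$a_*\nabla\operatorname{div}\boldsymbol\psi^i=(\chi_{I_i}+\partial_tU_i)\,e_i=\tfrac1Ne_i+\partial_t\boldsymbol\psi^i.$$

Thus $(0,e_i/N)$ is attainable with $\mathbf S=0$, and Lemma 4.3 applies. □

## 5. Proof of the main result

### 5.1. Approximate solutions

Let $a_*$ be given by Proposition 4.6 in case (i), and by Proposition 4.4 in case (ii). For $j\ge1$, set

$$\omega_j=\{x\in\Omega\mid2^{-j}d_0<\operatorname{dist}(x,\Gamma)<2^{1-j}d_0\}.$$

These disjoint open sets are relatively compact in $\Omega$, cover $\omega$ up to a null set, and satisfy $|\omega_j|\le C2^{-j}$. Given $\varepsilon_j\in]0,1]$, write $[k]_j(x,t)=k(x/\varepsilon_j,t/\varepsilon_j^2)$, and define

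$$a=[a_*]_j\quad\text{for }x\in\omega_j,\qquad a=a^0\quad\text{for }x\notin\omega.\tag{5.1}$$

This matrix has an ellipticity constant $\Lambda$ and a bound $M$ that do not depend on $(\varepsilon_j)$.

**PROPOSITION 5.1.** *For every $\kappa>0$, the sequence $(\varepsilon_j)$ can be chosen so that there is a causal operator $(w,\mathbf H)\mapsto(\pi,\mathbf E)$ from $\mathcal Z$ into $\mathcal Y\times L^2(Q)^N$ with*

$$\pi-w\in\mathcal Y_0,\qquad\mathcal B(\pi,a\nabla\pi+\mathbf E)=0,\qquad\|\mathbf E\|_2\le\kappa\|\mathbf H\|_1.$$

*Proof.* **Step 1.** Let $(u,\mathbf G)$ be given by Lemma 4.1, and write $(\nabla u,\mathbf G)=(V_1,\dots,V_{2N})$. Let $\boldsymbol\psi^l,\mathbf S^l$ satisfy (4.3) for the $l$-th vector of the canonical basis of $\mathbb R^{2N}$. With cutoffs $\theta_j\in C_c^\infty(\omega_j)$, $0\le\theta_j\le1$, set

$$\boldsymbol\psi_j=\varepsilon_j^2\sum_l\theta_jV_l\,[\boldsymbol\psi^l]_j,\qquad\mathbf S_j=\varepsilon_j\sum_l\theta_jV_l\,[\mathbf S^l]_j,$$

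$$\pi_j=\operatorname{div}\boldsymbol\psi_j,\qquad\mathbf F_j=\partial_t\boldsymbol\psi_j+\operatorname{Div}\mathbf S_j.$$

Since $V_l(0)=0$, identity (3.4) gives $\mathcal B(\pi_j,\mathbf F_j)=0$. By Leibniz's rule,

$$\nabla\pi_j=\sum_l\theta_jV_l\,[\nabla\operatorname{div}\boldsymbol\psi^l]_j+\mathbf R_j,\qquad\mathbf F_j=\sum_l\theta_jV_l\,[\partial_t\boldsymbol\psi^l+\operatorname{Div}\mathbf S^l]_j+\mathbf R_j'.$$

Each term of $\mathbf R_j$ and $\mathbf R'_j$ is a product of three factors: $\varepsilon_j$ or $\varepsilon_j^2$; a derivative of $\theta_jV_l$ of order at most two; and an entry of $[\boldsymbol\psi^l]_j$, $[\nabla\boldsymbol\psi^l]_j$ or $[\mathbf S^l]_j$. The last factor is bounded in $L^2(Q)$ uniformly in $\varepsilon_j$. By (4.1),

$$\|\mathbf R_j\|_2+\|\mathbf R'_j\|_2+\varepsilon_j\sum_l\operatorname{Lip}(\theta_jV_l)\le C_j\varepsilon_j\|\mathbf H\|_1,\tag{5.2}$$

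where $C_j$ depends on $\theta_j$, but not on $\varepsilon_j$ or $(w,\mathbf H)$.

Define $\mathbf E_j=\chi_{\omega_j}(\mathbf G-a\nabla u)+\mathbf F_j-a\nabla\pi_j$. By (4.3), the leading terms cancel, and

$$\mathbf E_j=(\chi_{\omega_j}-\theta_j)(\mathbf G-a\nabla u)+\mathbf R_j'-a\mathbf R_j.$$

By (4.1) with $K=\overline{\omega_j}$, we can choose $\theta_j$ so that the first term has $L^2$ norm at most $\kappa2^{-j-1}\|\mathbf H\|_1$. We then choose $\varepsilon_j$ such that

$$T/\varepsilon_j^2\in\mathbb N,\qquad(1+M)C_j\varepsilon_j\le\min(1,\kappa)\,2^{-j-1}.$$

These choices do not depend on $(w,\mathbf H)$. The sum $\mathbf E=\sum_j\mathbf E_j$ satisfies $\|\mathbf E\|_2\le\kappa\|\mathbf H\|_1$.

**Step 2.** Let $k$ be periodic, and let $h$ be Lipschitz on $\mathbb R^N\times[0,T]$ and zero for $x\notin\Omega$. We claim that

$$\|h\,[k]_j\|_{r,s}\le\|k\|_{r,s}\big(\|h\|_{r,s}+C\varepsilon_j\operatorname{Lip}(h)\big).\tag{5.3}$$

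Indeed, let $\bar h$ be equal, on each cell of the grid $\varepsilon_j\mathbb Z^N\times\varepsilon_j^2\mathbb Z$, to the maximum of $|h|$ on that cell. Integrating first over $x\in\mathbb R^N$ and then over $t$ gives $\|\bar h\,[k]_j\|_{r,s}=\|k\|_{r,s}\|\bar h\|_{r,s}$. Moreover, $0\le\bar h-|h|\le C\varepsilon_j\operatorname{Lip}(h)$, and $\bar h$ is supported in a fixed bounded set. This proves (5.3).

From (5.2) and (5.3) we obtain, for every $(r,s)\in\mathcal E$,

$$\|\nabla\pi_j\|_{r,s}\le C_{r,s}\Big(\|\chi_{\omega_j}(\nabla u,\mathbf G)\|_{r,s}+2^{-j}\|\mathbf H\|_1\Big),$$

with $C_{r,s}$ independent of $j$. By (3.3) and Poincaré's inequality, $\sum_j\pi_j$ converges in $\mathcal Y_0$ and depends continuously on $(w,\mathbf H)$.

Set $\pi=u+\sum_j\pi_j$. Recall that $\nabla u$ and $\mathbf G$ vanish a.e. outside the layers. By the definition of $\mathbf E_j$, the series $\sum_j\mathbf F_j$ converges in $L^1(Q)^N$, and

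$$\mathbf G+\sum_j\mathbf F_j=a\nabla\pi+\mathbf E.$$

Adding the identities $\mathcal B(u,\mathbf G)=0$ and $\mathcal B(\pi_j,\mathbf F_j)=0$ gives $\mathcal B(\pi,a\nabla\pi+\mathbf E)=0$. All the operations are linear and causal. □

### 5.2. Proof of Theorem 2.1

Apply Proposition 5.1 with

$$\kappa^{-1}=2|Q|^{1/2}(1+M/\Lambda).$$

This fixes the matrix (5.1), which has the form required in (i) or (ii). Denote the two components of the resulting operator by $\Pi:\mathcal Z\to\mathcal Y$ and $\mathcal R:\mathcal Z\to L^2(Q)^N$.

**Step 1. Removal of the error.** For $\mathbf E\in L^2(Q)^N$, let $z_{\mathbf E}$ be the energy solution of $\mathcal B(z,a\nabla z+\mathbf E)=0$. It satisfies $\|\nabla z_{\mathbf E}\|_2\le\Lambda^{-1}\|\mathbf E\|_2$. Hence

$$\mathcal L\mathbf E=(z_{\mathbf E},\ a\nabla z_{\mathbf E}+\mathbf E)$$

defines a causal operator from $L^2(Q)^N$ into $\mathcal Z$. By the choice of $\kappa$, the operator $\mathcal{RL}$ has norm at most $1/2$ on $L^2(Q)^N$.

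For $\zeta=(w,\mathbf H)\in\mathcal Z$, put

$$\mathbf E=\sum_{n\ge0}(\mathcal{RL})^n\mathcal R\zeta,\qquad\pi=\Pi(\zeta+\mathcal L\mathbf E),\qquad\mathcal N\zeta=\pi-z_{\mathbf E}.$$

Then $\mathbf E=\mathcal R(\zeta+\mathcal L\mathbf E)$. Proposition 5.1 therefore gives $\mathcal B(\pi,a\nabla\pi+\mathbf E)=0$ and $\pi-w-z_{\mathbf E}\in\mathcal Y_0$. Subtracting the equation of $z_{\mathbf E}$, we find that $\mathcal N:\mathcal Z\to\mathcal Y$ is a causal operator with

$$\mathcal B(\mathcal N\zeta,a\nabla\mathcal N\zeta)=0,\qquad(\mathcal N\zeta)|_\Sigma=w|_\Sigma.\tag{5.4}$$

**Step 2. The principal part.** For $\mu\in\mathcal M$, the pair $(\mathcal K\mu-\mathcal S\mu,\ \mathbf K\mu-a\nabla\mathcal S\mu)$ belongs to $\mathcal Z$ by Lemma 3.1. Set

$$\mathcal P\mu=\mathcal S\mu+\mathcal N\big(\mathcal K\mu-\mathcal S\mu,\ \mathbf K\mu-a\nabla\mathcal S\mu\big).$$

By (5.4), $\mathcal P$ is a causal operator from $\mathcal M$ into $\mathcal Y_0$, and $\mathcal B(\mathcal P\mu,a\nabla\mathcal P\mu)=\mu$.

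Now let $\varphi\in\mathcal T$. By definition, $\varphi=w|_\Sigma$, where $(w,\mathbf H)\in\mathcal Y\times\mathcal X^N$ and $\mathcal B(w,\mathbf H)=\mu'\in\mathcal M$. Since $b\varphi\in L^1(\Sigma)$, we may define

$$p_1=\mathcal N(w-\mathcal K\mu',\ \mathbf H-\mathbf K\mu')+\mathcal P(\mu-b\varphi).$$

Then $p_1\in\mathcal Y$, $p_1|_\Sigma=\varphi$, and $\mathcal B(p_1,a\nabla p_1)=\mu-b\varphi$.

**Step 3. The term $cp$.** We look for $p=p_1+\mathcal Pk$ with $k\in L^1(Q)$. Such a function belongs to $\mathcal Y$ and has trace $\varphi$. It is a weak solution of the adjoint equation provided that

$$k+c\,\mathcal Pk=-c\,p_1.\tag{5.5}$$

Since $\mathcal Y$ embeds in $L^{q'}(Q)$, the right side is integrable, and $\|\mathcal Pk\|_{q'}\le C_0\|k\|_1$ for some $C_0$. Divide $]0,T[$ into consecutive intervals $I_1,\dots,I_n$ such that

$$C_0\|c\|_{L^q(\Omega\times I_i)}\le\tfrac12\qquad(1\le i\le n).$$

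By causality, the operator $k\mapsto c\,\mathcal Pk$ is block lower triangular on $L^1(Q)=\bigoplus_iL^1(\Omega\times I_i)$. Its diagonal blocks have norm at most $1/2$. Equation (5.5) can therefore be solved successively on $I_1,\dots,I_n$. Reversing time again completes the proof. □

## REFERENCES

[1] J. J. Alibert, J.-P. Raymond, Boundary control of semilinear elliptic equations with discontinuous leading coefficients and unbounded controls, Numer. Funct. Anal. Optim., 18 (1997), 235–250.

[2] K. Astala, D. Faraco, L. Székelyhidi Jr., Convex integration and the $L^p$ theory of elliptic equations, Ann. Sc. Norm. Super. Pisa Cl. Sci. (5), 7 (2008), 1–50.

[3] S. Bechtel, C. Mooney, M. Veraar, Counterexamples to maximal regularity for operators in divergence form, Arch. Math. (Basel), 123 (2024), 199–209.

[4] E. Casas, Pontryagin's principle for state-constrained boundary control problems of semilinear parabolic equations, SIAM J. Control Optim., 35 (1997).

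[5] E. Casas, J.-P. Raymond, H. Zidani, Pontryagin's principle for local solutions of control problems with mixed control-state constraints, SIAM J. Control Optim., 39 (2000), 1182–1203. Statements are numbered as in the preprint.

[6] A. Cheskidov, X. Luo, Sharp nonuniqueness for the Navier–Stokes equations, Invent. Math., 229 (2022), 987–1054.

[7] S. H. Christiansen, R. Winther, Smoothed projections in finite element exterior calculus, Math. Comp., 77 (2008), 813–829.

[8] H. Dong, Z. Li, On one-space dimensional parabolic equations with measurable coefficients: Sobolev estimates and the Alexandrov maximum principle, arXiv:2609.25568 (2026).

[9] J. Geng, Z. Shen, Convergence rates in parabolic homogenization with time-dependent periodic coefficients, J. Funct. Anal., 272 (2017), 2092–2113.

[10] K. Gröger, A $W^{1,p}$-estimate for solutions to mixed boundary value problems for second order elliptic differential equations, Math. Ann., 283 (1989), 679–687.

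[11] N. V. Krylov, On parabolic equations in one space dimension, Comm. Partial Differential Equations, 41 (2016), 644–664.

[12] C. Meyer, L. Panizzi, A. Schiela, Uniqueness criteria for the adjoint equation in state-constrained elliptic optimal control, Numer. Funct. Anal. Optim., 32 (2011), 983–1007.

[13] G. W. Milton, The Theory of Composites, Cambridge University Press, 2002.

[14] A. Prignet, Remarks on existence and uniqueness of solutions of elliptic problems with right-hand side measures, Rend. Mat. Appl. (7), 15 (1995), 321–337.

[15] J. Serrin, Pathological solutions of elliptic differential equations, Ann. Scuola Norm. Sup. Pisa (3), 18 (1964), 385–387.

[16] E. M. Stein, Singular Integrals and Differentiability Properties of Functions, Princeton University Press, 1970.
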